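# A Short Proof of Linear Community Cohesion for WCC

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weighted Community Clustering ($WCC$) rates the communities of a graph by their triangles. Its central guarantee, due to Prat-Pérez, Dominguez-Sal, Brunat and Larriba-Pey, is that a vertex needs linearly many links to join a community, with an explicit constant. We prove this theorem from one identity and two one-line estimates. The argument takes no limit and holds for every community size and edge density. It decides every number of links except at most one, and we show that this exception is unavoidable. We also justify the use of mean counts on which the original statement rests, and we give short proofs of the companion theorems on bridges and cut vertices.

## 1. Introduction

A community metric has to decide when a new vertex should enter an existing community. If a fixed number of links were always enough, large communities would absorb vertices that have little to do with them. Prat-Pérez et al. [1] therefore ask that the number of links needed be proportional to the size of the community, a property they call *linear community cohesion*.

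Their main theorem verifies this property for $WCC$. For a random community with $r$ vertices and edge probability $p$, it places the threshold at

$$\theta=rp\,\frac{\sqrt{p^2+2p+9}-(1+p)}{4}.$$

The proof in [1] replaces degrees and triangle counts by their means. It then expands the comparison into a polynomial in three variables, solves for the number of links, and finds the asymptotics of the root as $r\to\infty$.

Our first contribution is a proof without the expansion or the asymptotics. We write the gain from admitting the vertex as a sum of two terms and check that they have the same sign. This determines the threshold to within one link for every $r$ and $p$. The whole proof is in Appendices A and B and uses only the definition of the metric.

Our second contribution is to settle how far the statement can be pushed. The "if and only if" printed in [1] can fail at the first integer above $\theta$, and our proof establishes it at every other integer. We also show that $\theta$ remains the threshold when the actual random counts are used instead of their means. The main proof depends on neither of these supplements.

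Section 2 discusses earlier work. Section 3 defines the metric and states the theorems, numbered as in [1]. Section 4 compares our statements and proofs with the original ones, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

The metric, the constant in $\theta$ and the original forms of Theorems 1–3 come from [1]. So does the evaluation of the partitions by classes of vertices, which we repeat in order to be self-contained. Our contribution to Theorems 1 and 3 is the comparison of the resulting values. Our proof of Theorem 2 is the argument of [1] in condensed form.

The theory was developed further in a journal article [2] and a thesis [3]. We have not seen the full text of these two works. Our comparison is therefore with [1], which contains the only proof of the threshold that we know.

Other work concerns algorithms. The SCD algorithm [4] and its distributed version [5] estimate the gain from inserting a vertex by adding three contributions: those of the vertex, its neighbors and its non-neighbors. We split the gain in the same way.

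Before $WCC$, Friggeri, Chelius and Fleury [6] proposed a different triangle-based measure of cohesion. They examined it on disconnected sets, random communities and overlapping cliques.

## 3. Weighted Community Clustering

### 3.1 Problem Formalization

Consider a simple graph with vertex set $W$. The metric gives each vertex $x$ of a community $S\subseteq W$ a score $WCC(x,S)$. The value $WCC(S)$ is the average score in $S$. For a family $\mathcal P$ of disjoint communities, $WCC(\mathcal P)$ is the average over all the vertices it covers, each scored in its own community.

In the main problem, $W=V\cup\{v\}$, where $|V|=r\ge2$ and $v\notin V$. The vertex $v$ is either admitted or left out:

$$\mathcal P_1=\{V\cup\{v\}\},\qquad \mathcal P_2=\{V,\{v\}\}.$$

We want the sign of the *gain*

$$\Gamma=r(r+1)\bigl(WCC(\mathcal P_1)-WCC(\mathcal P_2)\bigr).$$

### 3.2 Metric Definition

Let $t(x,S)$ count the triangles at $x$ whose other two vertices lie in $S$. Let $T(x)$ be the set of *partners* of $x$, meaning the other vertices that share a triangle with it, and put $k_x=|T(x)|$. For $x\in S$,

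$$WCC(x,S)=\frac{t(x,S)}{t(x,W)}\cdot\frac{k_x}{|S\cup T(x)|-1},\tag{1}$$

and the score is $0$ if $x$ lies in no triangle. This is the definition of [1], where $|T(x)\cap S|$ is written $vt(x,S)$.

**Proposition 1.** *For any graph on $W=V\cup\{v\}$:*

1. *$WCC(x,W)=k_x/r$ for all $x\in W$, and $WCC(v,\{v\})=0$.*
2. *$WCC(x,V)=k_x/(r-1)$ for $x\in V\setminus T(v)$.*
3. *$WCC(x,V)=(1-\lambda_x)k_x/r$ for $x\in T(v)$, where $\lambda_x$ is the fraction of the triangles at $x$ that contain $v$.*

### 3.3 Properties

**Linear Community Cohesion.** In [1], the metric is evaluated on a random graph by counting every neighbor as a partner and replacing each count by its expectation. We mark values computed in this way with a bar, as in $\overline{WCC}$ and $\overline\Gamma$. For $p=1$ they are the exact values.

**Theorem 1.** *Let $G=(V,E)$ be a random graph on $r$ vertices whose edges are present independently with probability $p\in(0,1]$. Join $v$ to a fixed set $N\subseteq V$ of $d\ge2$ vertices. Then:*

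*(i)* $\displaystyle (r+1)\overline{WCC}(\mathcal P_1)=(r-1)p+\frac{2d}{r}.$

*(ii)* $\displaystyle (r+1)\overline{WCC}(\mathcal P_2)=(r-d)p+\frac dr\cdot\frac{((r-1)p+1)(r-1)(r-2)p^2}{(r-1)(r-2)p^2+2(d-1)}.$

*(iii) For every $r$ and $p$,*

$$\overline{WCC}(\mathcal P_1)>\overline{WCC}(\mathcal P_2)\ \text{ if } d\ge\theta+1,\qquad
\overline{WCC}(\mathcal P_1)<\overline{WCC}(\mathcal P_2)\ \text{ if } d\le\theta .$$

Setting $p=1$ gives the case of a clique, whose constant is rounded to $0.37$ in [1].

**Corollary 1.** *Let $V$ be a clique of order $r$ in which $v$ has $d\ge2$ neighbors. Admitting $v$ increases $WCC$ only if $d>\frac{\sqrt3-1}{2}r$, and it does so whenever $d\ge\frac{\sqrt3-1}{2}r+1$.*

**Bridges.** A bridge lies in no triangle, so deleting it changes no score. Whether its two sides should be merged is thus a question about two connected components.

**Theorem 2.** *If $S_1$ and $S_2$ are the vertex sets of two different connected components and $WCC(S_1)>0$, then $WCC(\{S_1,S_2\})>WCC(\{S_1\cup S_2\})$.*

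**Cut Vertex Density.** One shared vertex is not enough to merge two cliques.

**Theorem 3.** *Let a graph of order $n=r+s-1$ consist of cliques $K_r$ and $K_s$ with one common vertex $u$, where $r\ge s\ge4$. Put*

$$\mathcal Q_1=\{K_r\cup K_s\},\quad \mathcal Q_2=\{K_r,\,K_s\setminus\{u\}\},\quad \mathcal Q_3=\{K_r\setminus\{u\},\,\{u\},\,K_s\setminus\{u\}\}.$$

*Then:*

*(i)* $\displaystyle n\,WCC(\mathcal Q_1)=1+\frac{(r-1)^2+(s-1)^2}{r+s-2}.$

*(ii)* $\displaystyle n\,WCC(\mathcal Q_2)=(r-1)+\frac{(r-1)(r-2)}{(r-1)(r-2)+(s-1)(s-2)}+(s-3).$

*(iii)* $n\,WCC(\mathcal Q_3)=(r-3)+(s-3).$

*(iv) $\mathcal Q_2$ has strictly larger $WCC$ than both $\mathcal Q_1$ and $\mathcal Q_3$.*

## 4. Comparison with the Original Analysis

**The proofs.** For Theorem 1(iii), the argument in [1] clears denominators and arrives at

$$2(2+pr)d^2+\bigl(p^2(p+1)r^2-p(3p^2+3p+4)r+2p^3+2p^2-4\bigr)d-p^3r^3+3p^3r^2+2p(1-p^2)r>0.$$

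It then extracts the leading term of the discriminant and shows that the larger root is asymptotic to $\theta$. We never form this polynomial. We only compare the gain of a single neighbor of $v$ with the constant $2\theta/(rp)$.

For Theorem 3, the original proof locates the roots of another quadratic. We use instead that a weighted average of $r-1$ and $s-1$ is at most $r-1$.

**The statements.** The summand $1$ in Theorem 3(i) appears in [1] as $1/(r+s-2)$. This is a misprint, since the proof and the numerical example there both use $1$.

Theorem 1(iii) is printed in [1] as an equivalence: for large $r$, the partition $\mathcal P_1$ is better if and only if $d>\theta$. Our version proves this for all $r$, apart from the at most one integer $d$ in $(\theta,\theta+1)$. No proof can cover that integer, even for large cliques.

**Proposition 2.** *For $p=1$ there are arbitrarily large $r$, and integers $d$ with $\theta<d\le r$, such that $WCC(\mathcal P_1)<WCC(\mathcal P_2)$.*

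The bars in Theorem 1 are implicit in [1]. They are needed when $p<1$, because $G$ then has no edges with positive probability, and in that case both partitions score $0$. The following result, which has no counterpart in [1], transfers the theorem to the actual random values.

**Proposition 3.** *In the setting of Theorem 1, with implied constants depending only on $p$:*

*(i) $(r+1)\,\mathbb E\,WCC(\mathcal P_j)=(r+1)\overline{WCC}(\mathcal P_j)+O(1/r)$ for $j=1,2$.*

*(ii) For $d\ne\theta$, the equivalence "$WCC(\mathcal P_1)>WCC(\mathcal P_2)$ if and only if $d>\theta$" fails with probability $O(1/|d-\theta|)$.*

## 5. Conclusions and Future Work

The linear community cohesion of $WCC$ follows from comparing the gain of one neighbor with a constant. With mean counts, this fixes the threshold to within one link at every size and density. With the actual counts and fixed $p$, the transition takes place in a window of bounded width around the same point. We have not treated the actual counts when $p$ tends to zero with $r$, where many edges may lie in no triangle.

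## References

[1] A. Prat-Pérez, D. Dominguez-Sal, J. M. Brunat and J.-L. Larriba-Pey. Shaping communities out of triangles. In *CIKM*, 2012. arXiv:1207.6269.

[2] A. Prat-Pérez, D. Dominguez-Sal, J. M. Brunat and J.-L. Larriba-Pey. Put three and three together: triangle-driven community detection. *ACM Trans. Knowl. Discov. Data* 10(3), 2016.

[3] A. Prat-Pérez. *Scalable community detection for social networks*. PhD thesis, Universitat Politècnica de Catalunya, 2016.

[4] A. Prat-Pérez, D. Dominguez-Sal and J.-L. Larriba-Pey. High quality, scalable and parallel community detection for large real graphs. In *WWW*, pages 225–236, 2014.

[5] M. Saltz, A. Prat-Pérez and D. Dominguez-Sal. Distributed community detection with the WCC metric. arXiv:1411.0557, 2014.

[6] A. Friggeri, G. Chelius and E. Fleury. Egomunities, exploring socially cohesive person-based communities. arXiv:1102.2623, 2011.

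[7] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Appendix

## A. Proof of Proposition 1

We read each score from (1). If $S=W$, or if $S=V$ and $x\in V\setminus T(v)$, then $S$ contains every triangle at $x$, so the score is $k_x/(|S|-1)$. If $S=V$ and $x\in T(v)$, the left factor is $1-\lambda_x$ and $S\cup T(x)=W$. A singleton contains no triangle and scores $0$. ∎

## B. Proof of Theorem 1

Put

$$m=rp,\qquad k=(r-1)p+1\ge m,\qquad a=(r-1)(r-2)p^2.$$

**(i), (ii).** With mean counts, $T(v)=N$. A vertex of $N$ has $k$ partners, and a vertex of $V\setminus N$ has $(r-1)p$. A vertex of $N$ lies in $\binom{r-1}2p^3=ap/2$ triangles without $v$ and in $(d-1)p$ triangles with $v$, so its $\lambda_x$ equals

$$\lambda=\frac{2(d-1)}{a+2(d-1)}.$$

Adding the scores in Proposition 1 gives the two stated formulas:

$$(r+1)\overline{WCC}(\mathcal P_1)=\frac{d+dk+(r-d)(r-1)p}{r},\qquad (r+1)\overline{WCC}(\mathcal P_2)=(r-d)p+\frac{dk(1-\lambda)}r .$$

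**(iii).** The number $\beta=\theta/m$ is the positive solution of $1+p+2\beta=1/\beta$. In particular $\beta<1/2$, that is, $2\theta<m$. Subtracting the two formulas gives

$$\overline\Gamma=d(1+p+k\lambda)-m=\frac{d-\theta}{\beta}+d\,(k\lambda-2\beta).\tag{2}$$

It suffices to show that $k\lambda>2\beta$ when $d\ge\theta+1$, and that $k\lambda<2\beta$ when $d\le\theta$. Since $mk-a=m+2(r-1)p^2$, we have

$$m\le mk-a\le m+2k-2.\tag{3}$$

If $d\ge\theta+1$, the left half of (3) gives

$$k\lambda\ \ge\ \frac{2\theta k}{a+2\theta}\ >\ \frac{2\theta k}{a+m}\ \ge\ \frac{2\theta}{m}=2\beta .$$

If $d\le\theta$, then $2d<m\le k$, and the right half of (3) gives

$$mk-a-2(d-1)\ \le\ 2k+(m-2d)\ <\ 2k+\frac kd(m-2d)=\frac{mk}d .$$

Thus $a+2(d-1)>mk(d-1)/d$, which says that $k\lambda<2d/m\le2\beta$. ∎

## C. Proof of Theorem 2

Every triangle at a vertex $x\in S_i$ lies in $S_i$. By (1), merging changes the score of $x$ from $k_x/(|S_i|-1)$ to $k_x/(|S_1\cup S_2|-1)$ if $k_x>0$, and leaves it at $0$ otherwise. No score rises, and at least one falls because $WCC(S_1)>0$. ∎

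## D. Proof of Theorem 3

In $\mathcal Q_1$, each vertex scores its degree divided by $n-1=r+s-2$. This gives (i).

In $\mathcal Q_2$ and $\mathcal Q_3$, any two members of a community are partners, so the right factor of (1) is $1$. A vertex other than $u$ scores $1$ if its clique is intact. If $u$ has been removed from its clique $K_j$, it scores $\binom{j-2}2/\binom{j-1}2=(j-3)/(j-1)$. The vertex $u$ scores $\binom{r-1}2/\bigl(\binom{r-1}2+\binom{s-1}2\bigr)$ in $\mathcal Q_2$ and $0$ in $\mathcal Q_3$. This gives (ii) and (iii).

The fraction in (i) is a weighted average of $r-1$ and $s-1$. Hence

$$n\,WCC(\mathcal Q_1)\le r\le r+s-4<n\,WCC(\mathcal Q_2).$$

The value $n\,WCC(\mathcal Q_3)=r+s-6$ is also below $r+s-4$, which proves (iv). ∎

## E. Proof of Proposition 2

Let $p=1$ and $Q=2d^2+2dr-r^2$. Then $Q>0$ exactly when $d>\theta=\frac{\sqrt3-1}2r$. Multiplying (2) by the positive number $a+2(d-1)=r^2-3r+2d$ gives

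$$(r^2-3r+2d)\,\Gamma=(r+2)Q-r(14d-5r).$$

The pair $(d,r)=(26,71)$ has $Q=3$. The map $(d,r)\mapsto(d+r,\,2d+3r)$ preserves both $Q$ and the condition $2\le d\le r$, and it increases $r$. Every pair obtained by iterating it has $d>\theta>0.366\,r$ and $r\ge71$. The right-hand side is therefore less than $3(r+2)-0.12\,r^2<0$. ∎

## F. Proof of Proposition 3

We use two standard inequalities [7, Chapters 2 and 3].

- *Hoeffding.* If $Y$ is binomial with $n$ trials, then $\Pr(Y\le\mathbb EY-z)\le e^{-2z^2/n}$ for $z>0$.
- *Efron–Stein.* If $f$ is a function of independent variables, and changing the $i$th variable changes $f$ by at most $c_i$, then $\operatorname{Var}f\le\frac14\sum_i c_i^2$.

We may assume that $r$ is large in terms of $p$. The main step is to show that

$$\mathbb E|\Gamma-\overline\Gamma|=O(1).\tag{4}$$

Let $\mathcal A$ be the event that every two vertices of $V$ have at least $p^2r/2$ common neighbors in $V$. By Hoeffding's inequality and a union bound, $\mathcal A$ fails with probability exponentially small in $r$. Both $\Gamma$ and $\overline\Gamma$ are $O(r^2)$, so the complement of $\mathcal A$ contributes $O(1)$ to (4). On $\mathcal A$, every edge of $G$ lies in a triangle, and $t(x,W)\ge p^4r^2/8$ for all $x\in V$.

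Let $Z=|N\setminus T(v)|$, so that $\mathbb EZ=d(1-p)^{d-1}=O(1)$. Write $D_x$ for the degree of $x$ in the whole graph and $B_x$ for its number of neighbors in $N$. Put

$$Y=\sum_{x\in V\setminus N}\frac{D_x}{r-1},\qquad X_x=\Bigl(\frac{D_x}r,\frac{B_x}r,\frac{t(x,W)}{r^2}\Bigr)\ \ (x\in N),\qquad \varphi(y_1,y_2,y_3)=\frac{y_1y_2}{y_3}.$$

On $\mathcal A$, Proposition 1 gives

$$\Gamma=|T(v)|+\sum_{x\in T(v)}k_x\lambda_x-\sum_{x\in V\setminus T(v)}\frac{k_x}{r-1}=d+\sum_{x\in N}\varphi(X_x)-Y+O(Z).$$

The vectors $X_x$ have a common mean $\mu$, with $\varphi(\mu)=k\lambda$. Also $\mathbb EY=(r-d)p$, so $\overline\Gamma=d+d\varphi(\mu)-\mathbb EY$.

On $\mathcal A$, the points $X_x$ and $\mu$ lie in the box $[0,1]^2\times[p^4/8,1]$, where $\varphi$ has bounded first and second derivatives. Taylor's formula at $\mu$ then gives

$$|\Gamma-\overline\Gamma|=O\Bigl(\Bigl\|\sum_{x\in N}(X_x-\mu)\Bigr\|+\sum_{x\in N}\|X_x-\mu\|^2+|Y-\mathbb EY|+Z\Bigr).\tag{5}$$

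Adding or deleting one edge of $G$ changes $X_x$ by $O(1/r)$ if the edge contains $x$, and by $O(1/r^2)$ otherwise. It therefore changes both $\sum_{x\in N}X_x$ and $Y$ by $O(1/r)$. By the Efron–Stein inequality, $\mathbb E\|X_x-\mu\|^2=O(1/r)$, while $Y$ and each coordinate of $\sum_{x\in N}X_x$ have variance $O(1)$. Each of the four terms in (5) thus has expectation $O(1)$, which proves (4).

**(i).** On $\mathcal A$ we have $r(r+1)WCC(\mathcal P_1)=\sum_{x\in W}k_x=2(|E|+d-Z)$. Off $\mathcal A$, both ends of this equality are $O(r^2)$. Hence

$$r(r+1)\,\mathbb E\,WCC(\mathcal P_1)=r(r-1)p+2d+O(1).$$

This is the claim for $\mathcal P_1$. Subtracting $\mathbb E\Gamma=\overline\Gamma+O(1)$ gives the claim for $\mathcal P_2$.

**(ii).** The bound is trivial if $|d-\theta|<1$. Otherwise, Appendix B shows that both terms on the right of (2) have the sign of $d-\theta$. So $\overline\Gamma$ has that sign too, and $|\overline\Gamma|\ge|d-\theta|$. The equivalence can therefore fail only if $|\Gamma-\overline\Gamma|\ge|d-\theta|$. By (4) and Markov's inequality, this has probability $O(1/|d-\theta|)$. ∎
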